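# Gain Design for Measurement-Based Distributed Filtering over Directed Graphs: Polynomial Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed filter of Lyu, Wen, Lv, Duan and Shi fuses measurements through a leader-following iteration with matrix $G$, using gains chosen from local degrees. Its authors ask for a design with a smaller spectral radius $\rho(G)$. This paper bounds what any such design can achieve in their model of unweighted, strongly connected graphs and constant positive gains. With $N$ sensors, no gains enlarge the gap $1-\rho(G)$ by more than a factor $14N^{0.32}$ over the best gains in their local range. On undirected graphs the factor is at most 2. Conversely, for every sufficiently large $N$, some directed graph with at most $N$ sensors admits a factor of at least $N^{0.27}$. The same two exponents bound the largest possible saving in fusion steps when an unstable scalar system is observed by one sensor.

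**Index Terms:** Distributed filter, gain design, directed graph, spectral radius, fundamental limits.

## I. Introduction

Consensus-based filters allow a sensor network to track a system that no single sensor can observe [1], [2]. Their accuracy depends on the number of fusion steps between two samples [3], so the speed of the fusion iteration determines their communication cost.

Lyu et al. [4] proposed a filter in which each sensor estimates all measurements by leader-following consensus. They gave a range of gains, computable from local information, for which the fusion matrix satisfies $\rho(G)<1$. They also bounded the distance to the centralized filter in terms of $\rho(G)$, and listed the reduction of $\rho(G)$ as future work.

Several lines of work bear on this question. When link weights are free and symmetric, the fastest averaging iteration solves a convex program [5]. Diagonal scaling of symmetric matrices is classical [6], and complex diagonal gains can assign any spectrum to a matrix with nonzero principal minors [7]. Positive gains lead instead to the question of how far a diagonal entry of a nonnegative matrix can lie from its spectrum. Drnovšek [8] bounded from below the spectral spread of nonnegative matrices with a zero diagonal entry. In infinite dimensions, a nonidentity Markov operator with spectrum $\{1\}$ was recently constructed in [9].

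To our knowledge, these works leave the question of [4] unanswered, for three reasons:

1. A gain scales a whole row of the Laplacian, so each sensor must weight all its neighbors equally.
2. A large admissible gain does not by itself give a large spectral gap.
3. The radius $\rho(G)$ is a maximum over all $N$ measurement sources, which share one graph.

This paper makes three contributions.

1. We show that arbitrary constant positive gains enlarge the gap by at most $14N^{0.32}$ (**Theorem 1**). The standard second-moment trace inequality gives only $O(\sqrt N)$.
2. We construct unweighted directed graphs on which the gap is enlarged by at least $N^{3/11-o(1)}$ (**Theorem 2**). Hence the local range is not within a constant or polylogarithmic factor of optimal.
3. We transfer both bounds to the number of fusion steps needed for stability, for an unstable scalar system with one informative sensor (**Theorem 3**).

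Section II states the problem. Section III gives the two bounds, and Section IV applies them to the filter. Section V contains an example, and Section VI concludes. All proofs are in the appendices.

*Notations:* $\rho(\cdot)$ is the spectral radius, $\|\cdot\|_\infty$ is the largest absolute row sum, $\mathbf 1$ is the all-ones vector, and $e_i$ is a coordinate vector. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may change from line to line.

## II. Preliminaries and Problem Statement

### A. A Useful Lemma

**Lemma 1** ([10], [11]).

1. If $P$ is entrywise nonnegative, then $\rho(P)$ is an eigenvalue with a nonnegative eigenvector, and $\rho(P)\ge\max_iP_{ii}$. If $Px\ge cx$ for a nonzero $x\ge0$, then $\rho(P)\ge c$.
2. Let $J$ be substochastic with $\rho(J)<1$, and let $M=\operatorname{diag}(\omega_i)(I-J)$ with all $\omega_i>0$. The eigenvalues of $M$ have positive real parts. Consider a walk that waits at node $i$ for an exponential time of *rate* $\omega_i$, then moves to $t$ with probability $J_{it}$, and is otherwise killed. Started at $i$, it spends expected time $[M^{-1}]_{it}$ at $t$.

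In particular, $\|M^{-1}\|_\infty$ is the largest expected lifetime of the walk.

### B. System Model

The system $x_{k+1}=Ax_k+w_k$ is observed by $N\ge2$ sensors through $y_{i,k}=C_ix_k+v_{i,k}$. Let $a_{it}=1$ if sensor $i$ receives from sensor $t\ne i$, and $a_{it}=0$ otherwise. Put $d_i=\sum_ta_{it}$.

**Assumption 1.** The communication graph is strongly connected.

In the filter of [4], sensor $i$ starts from $z_{ij}^{(0)}=C_jA\hat x_{i,k-1}$ and performs $l$ steps of

$$z_{ij}^{(s+1)}=z_{ij}^{(s)}-\mu_{ij}\Big[\sum_ta_{it}\big(z_{ij}^{(s)}-z_{tj}^{(s)}\big)+a_{ij}\big(z_{ij}^{(s)}-y_{j,k}\big)\Big],$$

with constant gains $\mu_{ij}>0$. It then uses $z_{ij}^{(l)}$ in place of $y_{j,k}$ in the steady-state Kalman update.

The errors in estimating the measurement of source $j$ evolve by

$$G_j=I-M_j,\qquad M_j=\operatorname{diag}(\omega_i)(I-J_j),\qquad [J_j]_{it}=\frac{a_{it}}{d_i+a_{ij}},$$

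where $\omega_i=\mu_{ij}(d_i+a_{ij})$. The rates $\omega_i$ can be chosen separately for each $j$. The matrix $G$ of [4] is permutation-similar to a direct sum of copies of the $G_j$, so $\rho(G)=\max_j\rho(G_j)$.

We write $i\to t$ when $a_{it}=1$ and call $t$ a *successor* of $i$. The walk of $J_j$ is killed with probability $1/(d_i+1)$ at each node $i$ with $i\to j$. Otherwise it moves to a uniformly chosen successor. Assumption 1 gives $\rho(J_j)<1$.

### C. Problem Statement

The *local range* of [4] is

$$0<\mu_{ij}\le\frac1{d_i+a_{ij}}.\tag{1}$$

Its upper endpoint gives $\rho(G)=\rho_{\rm loc}:=\max_j\rho(J_j)$. Define

$$S_N=\sup\frac{1-\rho(G)}{1-\rho_{\rm loc}},$$

where the supremum is over all positive gains and all strongly connected graphs with at most $N$ sensors. The gains may depend on the entire graph. We address two problems:

1. Bound the growth of $S_N$ from above and below.
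2. Determine the effect on the required number of fusion steps.

## III. Limits of the Gain Design

### A. Upper Bound

Stability confines the eigenvalues of $M_j$ to a bounded disk. The next inequality converts this into a bound on the rates.

**Lemma 2.** Under Assumption 1, for $\gamma=25/8$ and all positive rates,

$$\operatorname{tr}M_j^\gamma\ge\frac1{400}\sum_i\omega_i^\gamma,$$

where the principal power is used.

Appendix A contains the proof.

**Theorem 1.** Under Assumption 1, the following statements hold.

1. All gains in the range (1) give $\rho(G)\ge\rho_{\rm loc}$.
2. All positive gains give $1-\rho(G)\le14N^{0.32}(1-\rho_{\rm loc})$.
3. On undirected graphs, all positive gains give $1-\rho(G)\le2(1-\rho_{\rm loc})$.

Appendix B contains the proof.

### B. Design of the Network

In the proof of Lemma 2, only directed triangles contribute negative terms. They are also the main building block of the lower bound.

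A *triangle block* has edges $1\to2\to3\to1$ and one exit edge from node 3. With rates $\omega_1,\omega_2,\omega_3$, its characteristic polynomial is proportional to $2\prod_i(1-z/\omega_i)-1$.

**Lemma 3.** Let $\zeta$ be nonreal with $|\arg\zeta|\le25^\circ$. There is $r_\zeta\in[7.7,11.1]$ such that, for each $r\in[r_\zeta,r_\zeta+0.1]$, some triangle block with rates in $[|\zeta|/12,3|\zeta|]$ has eigenvalues $\zeta$, $\bar\zeta$ and $|\zeta|/r$.

Appendix C contains the proof.

Let $q$ be a large parameter, and set

$$p=\tfrac{11}3,\quad \kappa=\ln q,\quad m=\lceil\kappa^4\rceil,\quad\Theta=m\kappa,\quad n=\lceil q^p\kappa^6\rceil .$$

Choose the integer $k$ with $3^{k-1}\le q/16<3^k$. With $\lambda=8z/q$, define

$$c_1(z)=1,\qquad c_i(z)=1-\lambda(3-\lambda)^{i-2}\quad(2\le i\le k+1),\qquad c=c_{k+1}.$$

For large $q$ we have $c(1)\ge1/2$ and $c(2)>0>c(7)$, so $c$ has a root $z_0\in(2,7)$. By Rouché's theorem, its other $k-1$ roots lie in $|\lambda-3|<1$. At each of them,

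$$\Big|\frac{dc}{d\lambda}\Big|=\Big|\frac{k-1}{3-\lambda}-\frac1\lambda\Big|\ge1,\tag{2}$$

so they are simple. Denote their set by $\mathcal X$.

The next lemma supplies further eigenvalues which, together with $\mathcal X$, are almost indistinguishable from a multiple eigenvalue at $m+1$ when seen from outside a wedge.

**Lemma 4.** For large $q$, there is a conjugation-invariant set $\mathcal Z$ of at most $n$ points in

$$\mathcal K=\{z:|\arg(z-m/2)|<25^\circ,\ |z|<1.11q\}$$

such that, with

$$\Phi(z)=\prod_{\xi\in\mathcal X}\frac{z-m-1}{z-\xi}\prod_{\zeta\in\mathcal Z}\frac{z-m-1}{z-\zeta},$$

the following statements hold.

1. $|\Phi-1|\le e^{-\kappa^3/2}$ outside $\mathcal K$.
2. The residues of $c\Phi$ have modulus at most $q^{O(1)}e^{\kappa^3}$.
3. For $x\ge\Theta$, at most $0.9\,nx^{-p}$ points of $\mathcal Z$ have modulus at least $x$.
4. Every subinterval $[x_1,x_2]$ of $[2m,q/5]$ or of $[0.9q,0.95q]$ contains at least $\frac n{50\pi}(x_1^{-p}-x_2^{-p})-2$ points of $\mathcal Z$.

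Appendix D contains the proof.

An *open network* is an unweighted directed graph with positive rates and a node $o$ that has no successors and is reachable from every node. Its matrix $T$ has $T_{ii}=\omega_i$, has $T_{it}=-\omega_i/d_i$ for $i\to t$, and is zero elsewhere. Put $b=T\mathbf 1=\omega_oe_o$.

**Proposition 1.** For large $q$, there are an open network with $n_0\in[m,2n]$ nodes and rates at most $4q$, a node $h$, and a positive probability vector $\beta$ with $\beta^TT=\beta^T$, such that:

1. $\|T^{-1}\|_\infty\le C$, $\beta_h\ge1/C$, and $\beta_i\ge1/(Cn_0T_{ii})$ for all $i$.
2. The walk started at $h$ visits some fixed node at least $q/72$ times in expectation.
3. For every $\varepsilon\in(0,1)$, there is a real vector $\varphi$ with $|\varphi_i-\varepsilon\beta_i|\le q^{-2}\beta_i$ such that all eigenvalues of $T+b\varphi^T$ lie in the real interval $[1,\Theta]$.

Appendix E contains the proof.

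**Remark 1.** Lemma 4 adapts the pole-shifting method of complex approximation [12]. Dominating small signed corrections by a Perron mode is an idea from positive realization and the nonnegative inverse eigenvalue problem [13], [14]. The polynomial $c$ comes from a variant of the winning-streak chain [15].

### C. Lower Bound

The vector $\varphi$ has unequal entries, so it is not an admissible set of link weights. We implement it exactly by adding slow sensors and tuning only their gains.

**Theorem 2.** For all sufficiently large $N$, there are a strongly connected unweighted directed graph with at most $N$ sensors and constant positive gains such that

$$1-\rho(G)\ge\frac{N^{3/11}}{C(\ln N)^{12}}\,(1-\rho_{\rm loc}).$$

Consequently, $N^{0.27}\le S_N\le14N^{0.32}$ for all sufficiently large $N$.

Appendix F contains the proof.

## IV. Performance Analysis

A smaller spectral radius need not help at a finite $l$, because $G$ is not normal. This section shows that the improvement does reach the filter.

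Let $A>1$ be scalar, let the noise variances be positive, and let $C_i=0$ for all sensors except one sensor $j$, for which $C_j\ne0$. Denote by $l(G)$ the least $l\ge1$ for which the state estimation error dynamics are Schur stable. Let $l_{\rm loc}$ be its minimum over the range (1).

**Theorem 3.** Fix such a system.

1. Under Assumption 1, all positive gains with $\rho(G)<1$ satisfy $l_{\rm loc}\le C'N^{0.32}\,l(G)$, where $C'$ depends only on the system.
2. For all sufficiently large $N$, the graph and gains of Theorem 2 satisfy $l_{\rm loc}\ge N^{0.27}\,l(G)$ for a suitable position of sensor $j$.

Appendix G contains the proof.

## V. Example

Consider the directed cycle on three sensors, with all rates equal to 1. For each source, $M_j$ is the matrix of a triangle block, with eigenvalues

$$1-2^{-1/3}\approx0.206,\qquad 1-2^{-1/3}e^{\pm2\pi\mathrm i/3}\approx1.397\mp0.687\,\mathrm i .$$

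The complex pair has argument about $\mp26.2^\circ$, just beyond the angle allowed in Lemma 3. This angle governs the lower bound, whose proof needs $p\cdot25^\circ>90^\circ$.

The same example limits the method behind the upper bound. Here $\operatorname{tr}M_j^{25/8}\approx1.13$, but $\operatorname{tr}M_j^{7/2}\approx-0.28$. Hence Lemma 2 fails at $\gamma=7/2$ with any positive constant.

## VI. Conclusion

For the filter of [4], the largest factor by which constant positive gains can enlarge the spectral gap of the local design grows polynomially, between $N^{0.27}$ and $14N^{0.32}$ for large $N$. On undirected graphs it is at most 2. The exact exponent remains open. The lower bound is an asymptotic existence result with exactly tuned gains. Rounded gains, and gains that vary between fusion steps, are not treated here.

## Appendix A: Proof of Lemma 2

Write $M_j=\Omega-W$, where $\Omega=\operatorname{diag}(\omega_i)$ and $W=\Omega J_j\ge0$ has zero diagonal. The Dyson expansion gives

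$$\operatorname{tr}e^{-tM_j}=\sum_{r\ge0}\frac{t^r}{r!}\sum_{i_0,\dots,i_r=i_0}W_{i_0i_1}\cdots W_{i_{r-1}i_r}\,\mathbb E\,e^{-tX}.$$

Here $X=\sum_{s=0}^r\theta_s\omega_{i_s}$, with $\theta$ uniform on the simplex.

Let $\langle F\rangle$ denote $F(t)$ minus its cubic Taylor polynomial at 0. For $3<\gamma<4$, $\operatorname{Re}x>0$ and $0\le r\le3$, the Cauchy–Saalschütz formula for the gamma function gives

$$\frac1{\Gamma(-\gamma)}\int_0^\infty\Big\langle\frac{t^r}{r!}e^{-tx}\Big\rangle\frac{dt}{t^{\gamma+1}}=(-1)^r\binom\gamma r x^{\gamma-r},$$

where $\Gamma(-\gamma)>0$.

Apply this transform to the expansion. The terms with $r\ge4$ have a nonnegative sum of order $O(t^4)$, so their contribution is nonnegative. The term $r=2$ also contributes nonnegatively, and the term $r=1$ vanishes.

For $r=3$, each directed triangle $\Delta$ occurs in three rotations. By concavity, the average of $\mathbb EX^{\gamma-3}$ over them is at most $\bar\omega^{\gamma-3}$, where $\bar\omega$ is the mean of the three rates. Therefore

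$$\operatorname{tr}M_j^\gamma\ge\sum_i\omega_i^\gamma-3\binom\gamma3\sum_\Delta w_\Delta\,\bar\omega^{\gamma-3}\prod_{i\in\Delta}\omega_i,\tag{3}$$

where $w_\Delta=\prod_{i\in\Delta}\tilde d_i^{-1}$ and $\tilde d_i=d_i+a_{ij}$. The value $w_\Delta=1$ would contradict $\rho(J_j)<1$. Since the $\tilde d_i$ are integers, $w_\Delta\le1/2$.

For $i\in\Delta$, let $i^+$ be its successor in $\Delta$, and put $B_i=\omega_i^\gamma/(\tilde d_i\tilde d_{i^+})$. Let $\bar B$ be the mean of these three numbers. Since $\omega_i^\gamma\le B_i/w_\Delta$ and $\prod\omega_i^\gamma=w_\Delta^{-2}\prod B_i$,

$$\bar\omega\le(\bar B/w_\Delta)^{1/\gamma},\qquad\prod_{i\in\Delta}\omega_i\le\bar B^{3/\gamma}w_\Delta^{-2/\gamma}.$$

Each summand in (3) is thus at most $w_\Delta^{1/\gamma}\bar B\le2^{-1/\gamma}\bar B$. Moreover,

$$\sum_\Delta3\bar B\le\sum_i\omega_i^\gamma\sum_{t,u}\frac{a_{it}a_{tu}}{\tilde d_i\tilde d_t}\le\sum_i\omega_i^\gamma .$$

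For $\gamma=25/8$ we have $\binom\gamma3<1.24512$ and $2^{1/\gamma}>1.2483$. Hence $1-\binom\gamma32^{-1/\gamma}>1/400$. ∎

## Appendix B: Proof of Theorem 1

Fix $j$, let $\omega=\max_i\omega_i$, and let $x\ge0$ be a Perron vector of $J_j$. The matrix $I-M_j/\omega$ is nonnegative and satisfies $(I-M_j/\omega)x\ge\rho(J_j)x$. By Lemma 1,

$$G_j\text{ has a real eigenvalue at least }1-\omega\,(1-\rho(J_j)).\tag{4}$$

We bound $\omega$ and apply (4) to a source attaining $\rho_{\rm loc}$.

*Item 1):* The range (1) means $\omega\le1$.

*Item 2):* We may assume $\rho(G)<1$, so the eigenvalues of $M_j$ have modulus below 2. Lemma 2 gives

$$\omega\le2(400N)^{0.32}\le14N^{0.32}.\tag{5}$$

*Item 3):* Again assume $\rho(G)<1$. The matrix $M_j$ is diagonally similar to a symmetric matrix with diagonal entries $\omega_i$, so $\omega\le\rho(M_j)<2$. ∎

## Appendix C: Proof of Lemma 3

Let $\tau(z)=(1-rz/|\zeta|)(1-z/\zeta)(1-z/\bar\zeta)$. It suffices to show that $\tau+1$ has three positive roots, since these can be taken as the rates.

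Put $u=\cos(\arg\zeta)\ge0.9063$ and $Q(s)=s^2-2us+1$. Then $\tau(s|\zeta|)=-1$ is equivalent to

$$r=F(s):=\frac{1+1/Q(s)}s .$$

Since $F(0^+)=\infty$ and $F(\infty)=0$, there are three positive solutions whenever $F(0.56)<r<F(0.74)$.

At $u=0.9063$, we have $F(0.56)=7.767\ldots$ and $F(0.74)=7.902\ldots$. Both values and their difference increase with $u$, because $\partial F/\partial u=2/Q^2$ and $Q(0.74)<Q(0.56)$. At $u=1$, $F(0.56)<11.01$. Thus $r_\zeta=F(0.56)+0.01$ works. The three roots exceed $|\zeta|/r$ and sum to $|\zeta|/r+2\operatorname{Re}\zeta$, which gives the bounds on the rates. ∎

## Appendix D: Proof of Lemma 4

We use the variable $w=z-m$, and in this appendix $\xi$ ranges over $\mathcal X-m$. Put $H=nq^{-p}\sim\kappa^6$ and

$$\mathcal D=\{1/2\le|w|\le1.1q,\ |\arg w|\le25^\circ\}.$$

Define

$$f(w)=(1-w^{-p})^{-n},\qquad Y(w)=\prod_\xi\frac{w-1}{w-\xi}=1+\sum_\xi\frac{\alpha_\xi}{w-\xi}.$$

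By (2) and $k=O(\kappa)$, we have $|\alpha_\xi|\le q^{O(1)}$. Each $\xi$ satisfies $q/4-m\le\operatorname{Re}\xi\le|\xi|\le q/2$ and $|\arg\xi|\le20^\circ$. Since $2^p\cos(20^\circ p)>3.6$, this gives $|f(\xi)|\ge e^{3H}$. Set

$$\Psi(w)=f(w)\Big[e^{-H}\cos\frac{nw^{-p}}{50}+\sum_\xi\frac{\alpha_\xi}{f(\xi)(w-\xi)}\Big].$$

*Boundary estimate.* Write $s=|w|^{-p}$, so that $s<13$ on $\mathcal D$. The cosine has modulus at most $e^{ns/50}$. On the two straight sides of $\mathcal D$,

$$|1-w^{-p}|^2\ge1+0.058s+s^2\ge e^{s/25}.$$

On the inner arc, $|1-w^{-p}|>11$. Thus $|f|e^{ns/50}\le1$ on these three pieces. On the outer arc, $|f|e^{ns/50}\le e^{0.73H}$, because $1.02/1.1^p<0.72$. Hence $|\Psi|\le e^{-H/4}$ on $\partial\mathcal D$.

Let $U$ be $Y$ minus the sum of the principal parts of $\Psi$ in $\mathcal D$. The poles at the $\xi$ cancel. So $U$ is a real polynomial of degree at most $n$ in $1/(w-1)$, with $U(\infty)=1$. Cauchy's formula gives

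$$U=Y-\Psi\,1_{\mathcal D}+O\big(qe^{-H/4}/\operatorname{dist}(w,\partial\mathcal D)\big).\tag{6}$$

*Items 1) and 2):* Let $\eta=e^{-\kappa^3}$. At distance at least 1 from $\mathcal D$, we have $|Y|\ge(1+q)^{-k}=e^{-O(\kappa^2)}$. At such points, for all complex $t$ with $|t|\le2\eta$,

$$(U-t)/Y=1+o(e^{-\kappa^3/2}).\tag{7}$$

All solutions of $U=t$ therefore lie at distance less than 1 from $\mathcal D$.

The function $U$ is nonconstant, by the sign changes found in item 4) below, and it has fewer than $n$ finite critical values. Fix a real $t\in[0,\eta]$ at distance at least $\eta/(2n)$ from all of them. On the disk of this radius about $t$, the inverse branches of $U$ are analytic and bounded by $2q$. By Cauchy's estimate, every zero of $U-t$ satisfies $1/|U'|\le4qn/\eta$.

Let $\mathcal Z$ consist of these simple zeros, translated by $m$. Then $\mathcal Z\subset\mathcal K$ and $\Phi=(1-t)Y/(U-t)$. Item 1) follows from (7). Item 2) follows because

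$$cY=\pm(8/q)^k(z-z_0)(z-m-1)^{k-1}$$

has modulus at most $q^{O(1)}$ on $\mathcal K$.

*Item 3):* We may assume $x\le1.11q$. Consider the circle $|w|=x':=(x-m)e^{-1/p}$, and let $\delta(w)$ be the distance to $\partial\mathcal D\cup(\mathcal X-m)$. By (6), at $w=x'e^{\mathrm i\theta}$,

$$\ln|U-t|\le O(\kappa)+\ln(1+1/\delta)+1_{\mathcal D}\,nx'^{-p}\big(\max(\cos p\theta,0)+0.02+o(1)\big).$$

The first two terms have mean $O(\kappa)=o(nx^{-p})$ over the circle. The last has mean at most $nx'^{-p}(2.064+o(1))/(2\pi p)$.

In Jensen's formula for the exterior of the circle, each zero with $|w|\ge x-m$ contributes at least $1/p$. The number of such zeros is therefore at most

$$\frac{e\,(2.064+o(1))}{2\pi}\,nx^{-p}<0.9\,nx^{-p}.$$

*Item 4):* For $w+m$ in either interval, $\delta(w)\ge1$ and $f(w)\ge e^{1.2H}$. Wherever the cosine equals $\pm1$, (6) gives $U=\mp f e^{-H}(1+o(1))$. So $U-t$ has a real zero between any two consecutive such points. This yields at least

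$$\frac n{50\pi}\big((x_1-m)^{-p}-(x_2-m)^{-p}\big)-2$$

zeros, and convexity of $x^{-p}$ gives the claim. ∎

## Appendix E: Proof of Proposition 1

*Step 1: Partition of $\mathcal Z$.* Let $q_v=5^{-v}q$ for $0\le v\le v_*$, where $3m\le q_{v_*}<15m$. By Lemma 4, we can select $m$ points of $\mathcal Z$ in each interval $[0.9q_v,0.95q_v]$. Call them the *chain points of level $v$*. List all chain points as $s_1,s_2,\dots$ in order of increasing level.

Process the conjugate pairs with $x=|\zeta|\ge\Theta$ in order of decreasing modulus. By Lemma 4, the interval $[x/(r_\zeta+0.1),x/r_\zeta]$ contains at least

$$\frac{0.1\,p\,(7.7)^{p-1}}{50\pi}\,nx^{-p}-2\ge0.53\,nx^{-p}-2$$

points of $\mathcal Z$. Earlier pairs have used at most $0.45\,nx^{-p}$ points, and there are $O(\kappa^5)$ chain points. Since $nx^{-p}\ge\kappa^6/2$, an unused point remains. Lemma 3 realizes that point and the pair as one triangle block.

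Realize each pair with $|\zeta|<\Theta$ by any block from Lemma 3. This introduces an *extra* real eigenvalue in $[m/24,\Theta]$. Realize each remaining real point $\zeta$ that is not a chain point by a one-node block of rate $\zeta$.

A block built from $\zeta$ in this way is assigned the largest level $v\le v_*$ with $|\zeta|\le1.11q_v$. Its eigenvalues inherit this level, and their moduli lie in $[q_v/360,1.11q_v]$.

*Step 2: The network.* Connect the nodes as follows.

- Node $o$ has rate 2.
- The *core* has nodes $1,\dots,k$, with $o$ acting as node $k+1$. The successor sets are $\{2\}$ for node 1, $\{1,3\}$ for node 2, and $\{1,2,i+1\}$ for node $i\ge3$. Each rate is $q/8$ times the number of successors.
- Chain node $i$ has rate $s_i$ and leads to chain node $i-1$. Chain node 1 leads to core node 1.
- A block of level $v$ exits to chain node $m(v+1)$.
- Node $h$ has rate 1. It leads to the first node of every block and to the last chain node.

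The matrix $T$ is block triangular. Its eigenvalues are $1$, $2$, $z_0$, the points of $\mathcal X$ and $\mathcal Z$, and the extra eigenvalues. In particular, $m\le n_0\le2n$.

Put

$$g(z)=(T-zI)^{-1}b,\qquad c_*(z)=(1-z/2)c(z),\qquad D_i(z)=\prod_{t\le i}(1-z/s_t).$$

Substitution in $(T-zI)g=b$ gives the following entries of $c_*g$.

| Node | Entry of $c_*g$ |
|---|---|
| Core node $i$, including $o$ | $c_i$ |
| Chain node $i$ | $1/D_i$ |
| Node $i$ of a block of level $v$ | $\prod_{t<i}(1-z/\omega_t)\big/(\tau D_{m(v+1)})$ |

Here $\tau$ is the characteristic polynomial of the block, normalized by $\tau(0)=1$.

*Step 3: Items 1) and 2).* Let $T'$ be $T$ with $h$ deleted, and let $\upsilon$ be the uniform distribution on the successors of $h$. The eigenvalues of $T'$ have real parts at least 2, so

$$(T'-I)^{-1}=\sum_{r\ge1}T'^{-r}\ge T'^{-1}\ge0 .$$

Since $\sum_i1/s_i\le1$ and $c(1)\ge1/2$, the table gives $g_i(1)\le C$ for $i\ne h$. The entries of $(T'-I)^{-1}\mathbf 1$ are $g_i(1)-1$. Hence $\|T^{-1}\|_\infty\le C$.

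The row vector $(1,\upsilon^T(T'-I)^{-1})$ is a left eigenvector of $T$ for the eigenvalue 1, with total mass at most $C$. Normalize it to obtain $\beta$. Every node $i\ne h$ is visited with certainty from some successor of $h$, so $[\upsilon^TT'^{-1}]_i\ge1/(n_0T_{ii})$. This proves item 1).

The walk from $h$ reaches core node 2 with certainty. From there, it reaches $o$ without returning with probability $3^{2-k}/2$. The expected number of visits is $2\cdot3^{k-2}\ge q/72$, which proves item 2).

*Step 4: A small feedback.* Call a quantity *negligible* if its modulus is at most $q^{O(1)}e^{-\kappa^3/2}$. Define

$$E(z)=\Phi(z)-1+\varepsilon\,\frac{\Phi(z)-\Phi(1)}{1-z}.$$

We claim that $E=\tilde\varphi^Tg$ for a vector $\tilde\varphi$ with negligible entries.

By Lemma 4 and the maximum principle on $|z-1|\le1$, $E$ is negligible outside $\mathcal K$. Write

$$c_*E=P+E_1,\qquad E_1=\sum_{\zeta\in\mathcal Z}\frac{\varrho_\zeta}{\zeta-z},$$

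where $P$ is a polynomial of degree at most $k$ and $|\varrho_\zeta|\le e^{2\kappa^3}$. Cauchy's formula on $|z|=3q$ shows that $P$ is negligible on $|z|\le2q$. Hence $E_1$ is negligible on that disk outside $\mathcal K$.

Expand $(P-P(0))/\lambda$ in powers of $3-\lambda$. Cauchy's estimate on $|\lambda-3|=1$ shows that $P$ is a combination of $c_1,\dots,c_{k+1}$ with negligible coefficients.

For $\zeta$ of level $v$, put $I(\zeta)=m(v+1)$. The telescoping identity

$$\frac1{\zeta-z}=\sum_{i=1}^{I}\frac{D_{i-1}(\zeta)}{s_iD_i(z)}+\frac{D_I(\zeta)}{D_I(z)(\zeta-z)}$$

gives

$$E_1=\sum_i\frac{\chi_i}{s_iD_i(z)}+\sum_\zeta\frac{\varrho_\zeta D_{I(\zeta)}(\zeta)}{D_{I(\zeta)}(z)(\zeta-z)},\qquad\chi_i=\sum_{I(\zeta)\ge i}\varrho_\zeta D_{i-1}(\zeta).\tag{8}$$

If $|\arg z|\le25^\circ$, $|z|\le1.2q_v$, and $s$ is a chain point of level at most $v$, then

$$|1-z/s|^2\le1-0.4|z|/s\le1.\tag{9}$$

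If also $|z|\ge q_v/360$, the product of the $m$ factors of level $v$ has modulus at most $e^{-m/C}$. The same holds for level $v-1$ when $v\ge1$. Since $m\ge\kappa^4$, this outweighs any factor $e^{O(\kappa^3)}$.

In the second sum of (8), the terms of chain points vanish. The other numerators are negligible by (9). The rates and eigenvalues within a block are comparable in modulus, so $\tau(z)/(\zeta-z)$ has bounded coefficients in the basis $\prod_{t<i}(1-z/\omega_t)$. This sum is therefore a combination of the block entries of $c_*g$ with negligible coefficients.

It remains to bound $\chi_i$. Let $s_i$ have level $v$, so that $\chi_i$ sums over the points of level at least $v$.

- If $v=0$, integrate $E_1D_{i-1}$ around the sector $\{|\arg z|\le25^\circ,\ |z|\le1.2q\}$. It encloses all of $\mathcal Z$, and the integrand is negligible on its boundary.
- If $v\ge1$, every point with $|\zeta|\le q_v/12$ has level at least $v$. Choose $x\in[q_v/24,q_v/12]$ at distance at least $1/n$ from every $|\zeta|$, and integrate around the sector of radius $x$. On its straight sides, $E_1$ is negligible and $|D_{i-1}|\le1$. On its arc, $|E_1|\le n^2e^{2\kappa^3}$ and $|D_{i-1}|\le e^{-m/C}$. The remaining terms of $\chi_i$ have $x<|\zeta|\le1.11q_v$, so they also contain a factor at most $e^{-m/C}$.

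Thus every $\chi_i$ is negligible, and the claim follows. Since $E$ and $g$ are real rational functions, we may replace $\tilde\varphi$ by its real part.

*Step 5: Item 3).* Set $\varphi=\varepsilon\Phi(1)\beta+\tilde\varphi$. The bound on $\varphi-\varepsilon\beta$ holds because $\beta_i\ge q^{-O(1)}$. Since $\beta^Tg=1/(1-z)$,

$$\frac{\det(T+b\varphi^T-zI)}{\det(T-zI)}=1+\varphi^Tg=\Phi(z)\,\frac{1+\varepsilon-z}{1-z}.$$

The eigenvalues in $\mathcal X$ and $\mathcal Z$ move to $m+1$, and the eigenvalue 1 moves to $1+\varepsilon$. The others already lie in $[1,\Theta]$. ∎

## Appendix F: Proof of Theorem 2

Fix a sufficiently small absolute constant $\varepsilon>0$, and then let $q$ be large. Take $T$, $\beta$ and $\varphi$ from Proposition 1, so that $\varphi>0$. Put

$$\hat T=T+b\varphi^T=T(I+\mathbf 1\varphi^T).$$

*Step 1: The graph.* For each node $i$ of the open network, add $\nu_i=\lceil n_0\beta_i\rceil$ *feeders*, each with the single successor $i$. Add a *tail* $t_1,\dots,t_L$ with $L=2\lceil10\log_2q\rceil$. Every tail node leads to $h$, and $t_r\to t_{r+1}$ for $r<L$.

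Let $o$ lead to all feeders and to $t_1$. It then has $d\in[n_0,3n_0]$ successors. The graph is unweighted and strongly connected, with $N_0\le7n$ nodes.

For a source $j$, let $\pi_j$ be the probability that its walk, started at $o$, is killed before returning to $o$. For $j=t_r$ with $r\ge2$, killing occurs only at $t_{r-1}$, and $\pi_j=2^{2-r}/(3d)$. Put $\pi_*=\pi_{t_L}$. Call the sources $t_r$ with $r>L/2$ *deep*.

*Step 2: Gains for a deep source.* Keep the rates of the open network. Give the tail nodes rate $\varepsilon$. Give the feeders of $i$ rate $\sigma_i=dy_i/\nu_i$, where $y$ will be chosen in the box

$$|y_i-\varepsilon\beta_i|\le\varepsilon\beta_i/2.\tag{10}$$

Then $0<\sigma_i\le5\varepsilon$. With the added nodes listed last, the matrix of the walk is

$$M=\begin{pmatrix}T&-bu^T\\-X&V\end{pmatrix},$$

where $u$ is the uniform distribution on the successors of $o$.

For row vectors, use the norm $\|x^T\|_\beta=\max_i|x_i|/\beta_i$. Right multiplication by $T^{-1}$ has norm 1, and right multiplication by $\mathbf 1\varphi^T$ has norm at most $2\varepsilon$. Hence $\|\hat T^{-1}\|_\beta\le2$. Similarly, $\|\hat T^{-1}\|_\infty\le C$. Since $\|V\|_\infty\le10\varepsilon$, the series

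$$Z=\sum_{r\ge0}V^rX\hat T^{-r-1}$$

converges, and it solves $Z\hat T-VZ=X$.

We choose $y$ so that $u^TZ=\varphi^T$. After multiplication by $\hat T$, this equation reads

$$y^T=\varphi^T\hat T-\sum_{r\ge1}\Big(\sum_iy_i\sigma_i^re_i^T\Big)\hat T^{-r}-\delta^T.\tag{11}$$

The term $\delta$ comes from the tail and does not depend on $y$. It satisfies $\|\delta^T\|_\beta=O(\varepsilon/(d\beta_h))=o(1)$.

The sum in (11) has norm $O(\varepsilon^2)$. Also $\beta^T|T|\le8q\beta^T$ entrywise, so Proposition 1 gives

$$\|\varphi^T\hat T-\varepsilon\beta^T\|_\beta=O(\varepsilon^2+1/q).$$

The right side of (11) thus maps the box (10) continuously into itself. Brouwer's theorem gives a solution.

*Step 3: The spectrum.* With this solution, the decoupling transformation used in singular perturbation theory [16] gives

$$\begin{pmatrix}I&0\\Z&I\end{pmatrix}M\begin{pmatrix}I&0\\-Z&I\end{pmatrix}=\begin{pmatrix}\hat T&-bu^T\\0&V-Zbu^T\end{pmatrix}.$$

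We check that $Zb>0$. Since $\hat T^{-1}b=\mathbf 1/(1+\varphi^T\mathbf 1)$, the vector $Zb$ is a positive multiple of

$$X\mathbf 1+\sum_{r\ge1}V^rX\hat T^{-r}\mathbf 1 .$$

At an added node of rate $\sigma$, the first term is at least $\sigma/3$. The sum has modulus at most $\sigma\sum_{r\ge1}(10C\varepsilon)^r$, which is smaller for small $\varepsilon$.

It follows that $I-(V-Zbu^T)/\Theta$ is nonnegative. The eigenvalues of $I-\hat T/\Theta$ lie in $[0,1)$. Divide all rates by $\Theta$, so that $G_j=I-M/\Theta$. By Lemma 1,

$$\rho(G_j)\text{ is an eigenvalue of }G_j,\qquad1-\rho(G_j)\ge\frac1{\Theta\|M^{-1}\|_\infty}.\tag{12}$$

*Step 4: The gap for a deep source.* Under $M$, the expected time spent in feeders during one excursion from $o$ is

$$\sum_i\frac{\nu_i^2}{d^2y_i}\le C+\frac C{n_0^2}\sum_i\frac1{\beta_i}\le C+\frac{C\operatorname{tr}T}{n_0}\le C\Theta,$$

because $\operatorname{tr}T\le\operatorname{tr}\hat T\le n_0\Theta$. The expected time spent elsewhere is $O(1)$. So the expected lifetime from $o$ is at most $C\Theta/\pi_j$.

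From any node, the expected time until the walk reaches $o$ or is killed is at most

$$C+\max_i1/\sigma_i\le Cn_0q\le1/\pi_j .$$

Hence (12) gives

$$1-\rho(G_j)\ge\frac{\pi_*}{C\Theta^2}.\tag{13}$$

*Step 5: The other sources.* For these, take $G_j=J_j$. An excursion without killing hits $j$ at a positive step with probability at least $2^{-L/2}/N_0$, since every node of the open network has a feeder. At a predecessor of $j$, the killing probability is at least $1/N_0$. Thus $\pi_j\ge2^{-L/2}/N_0^2$.

The rates in $T$ are at most $4q$ and $\|T^{-1}\|_\infty\le C$. The expected number of steps to reach $o$ from any node is therefore $O(q)$. Lemma 1 gives

$$1-\rho(J_j)\ge\frac{2^{-L/2}}{CqN_0^2}\ge\pi_* .$$

So (13) holds for every source.

*Step 6: The local design.* Take $j=t_L$. An excursion enters a feeder of $h$ with probability at least $\beta_h/3$. By Proposition 1, the walk from $o$ then visits a fixed node $i$ at least $q/(C\pi_*)$ times in expectation before it is killed. Starting at $i$ can only increase this number. Lemma 1 yields

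$$\frac1{1-\rho_{\rm loc}}\ge\frac1{1-\rho(J_{t_L})}\ge[(I-J_{t_L})^{-1}]_{ii}\ge\frac q{C\pi_*}.\tag{14}$$

By (13) and (14), the ratio of the gaps is at least $q/(C\Theta^2)\ge q/(C\kappa^{10})$. Choose $q$ of order $(N/\ln^6N)^{3/11}$ with $7n\le N$. This proves the stated inequality. Since $3/11>0.27$, the bounds on $S_N$ follow from it and Theorem 1. ∎

## Appendix G: Proof of Theorem 3

Let $\alpha\in(0,1)$ be the closed-loop pole of the centralized Kalman filter. By [4, Proposition 1], the error dynamics have matrix

$$\alpha I+(A-\alpha)G_j^l .$$

Put $\vartheta=\ln\frac{A-\alpha}{1-\alpha}>0$. Stability requires $\lambda^l<e^{-\vartheta}$ for every positive eigenvalue $\lambda$ of $G_j$, and $\rho(G_j)^l<e^{-\vartheta}$ is sufficient.

Write $\delta=1-\rho(J_j)$. Using (4) with $\omega\le1$,

$$\frac{\vartheta}{-\ln(1-\delta)}<l_{\rm loc}\le1+\frac\vartheta\delta .\tag{15}$$

*Item 1):* Let $\bar\omega=14N^{0.32}$. If $\bar\omega\delta\ge1/2$, then $l_{\rm loc}\le1+2\vartheta\bar\omega$. Otherwise, (4) and (5) give a real eigenvalue at least $1-\bar\omega\delta\ge e^{-2\bar\omega\delta}$. Then $l(G)>\vartheta/(2\bar\omega\delta)$, so $l_{\rm loc}\le1+2\bar\omega\,l(G)$.

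*Item 2):* Take $j=t_L$ in Appendix F. Then $l(G)\le(1+\vartheta)/(1-\rho(G))$, and (15) gives $l_{\rm loc}\ge\vartheta/(2\delta)$. By (13) and (14),

$$\frac{l_{\rm loc}}{l(G)}\ge\frac{\vartheta}{1+\vartheta}\cdot\frac q{C\Theta^2},$$

which exceeds $N^{0.27}$ for large $N$. ∎
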